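# A Sharp Threshold in the Global Rate of a Nonmonotone Conjugate Gradient–Lanczos Method for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithm NCGL of Jia, Wang and Zhu truncates the conjugate gradient iteration for the Gauss–Newton model by a ratio test with parameter $\xi$, and then backtracks under a nonmonotone Armijo rule with parameter $\beta$. We determine its exact worst-case rate for systems whose merit function has a compact level set and a Lipschitz gradient. With the inner loop read as the original local analysis requires, the smallest gradient norms form a sequence in $\ell^2$ if $\xi\ge2\beta$, and in $\ell^4$ if $\xi<2\beta$. Conversely, up to a constant factor, every nonincreasing sequence in the respective space bounds the gradient norms from below on some system in 19 unknowns, whose iterates converge to a singular zero. For fixed parameters, the iteration complexity therefore jumps from $\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-4})$ when $\xi$ falls below $2\beta$. The published parameters lie on the slow side. For the inner loop as printed, with bounded directions, the exact exponent is always 4.

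**Keywords** Nonlinear systems · Conjugate gradient · Nonmonotone line search · Worst-case complexity · Lower bound

## 1 Introduction

We study how fast a truncated Gauss–Newton method converges on the nonlinear system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The merit function and its model at an iterate $x_k$ are

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \psi_k(p)=\tfrac12\|F(x_k)+F'(x_k)p\|^2,\tag{1.2}$$

and we write $g_k=\nabla f(x_k)$.

Jia, Wang and Zhu [8] proposed Algorithm NCGL, which needs neither a forcing term nor a trust region. It compares the actual and predicted reductions at each conjugate gradient (CG) iterate for $\psi_k$. The selected iterate is passed to the nonmonotone line search of Grippo, Lampariello and Lucidi [6]. Assuming a compact level set, a Lipschitz gradient and bounded directions, they showed that $g_k\to0$, but gave no global rate. Lim and Roosta [9] have since studied a related inner test for convex minimization.

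The usual benchmark for reaching $\|g_k\|\le\varepsilon$ is $\varepsilon^{-2}$ iterations. Cartis, Sampaio and Toint [4] proved this bound for nonmonotone line searches along gradient-related directions. Their result does not cover NCGL, whose directions need not be $O(\|g_k\|)$. Cartis, Gould and Toint [2, 3] showed that steepest descent and Newton's method can essentially attain it. Yudin and Gasnikov [14] proved, for a related stationarity measure, that $\varepsilon^{-2}$ is the optimal order for methods of Gauss–Newton type. Without safeguards, line searches along Newton or Gauss–Newton directions can fail altogether (Powell [11], Mascarenhas [10]).

In this paper we find the exact rate of NCGL. Let $\xi$ and $\beta$ be the parameters of the ratio test and the line search. Put $r=2$ if $\xi\ge2\beta$ and $r=4$ otherwise. Consider systems with a compact level set and a Lipschitz gradient. We prove that a nonincreasing sequence $a_k\ge0$ satisfies $\|g_k\|\ge ca_k$ for all $k$, for some such system and some $c>0$, **if and only if**

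$$\sum_k a_k^r<\infty .\tag{1.3}$$

This refers to NCGL with one misprint corrected (Sect. 2.1). For the printed version with bounded directions, the same statement holds with $r=4$ for all parameters.

The experiments in [8] use $\xi=0.02$ and $\beta=0.4$. With these values the worst-case iteration count is of order $\varepsilon^{-4}$, the square of the bound for steepest descent. The line search causes the loss: it can reject a step that gains order $\varepsilon^2$ and return one that gains order $\varepsilon^4$.

As in [2], we prescribe the iterates and then interpolate, and as in [10] we use Whitney's extension theorem. There are two further difficulties. The bad directions must be produced by CG from a Lipschitz Jacobian, and a path of infinite length must fit in a compact level set. We handle the first by writing $F$ as a scalar times a sphere-valued map. We handle the second by placing the iterates along a fractal curve, in the spirit of Whitney [13] and Assouad [1].

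Section 2 states the algorithm, and Sect. 3 proves the upper bounds. Section 4 shows that they are exact, using systems with Lipschitz, singular Jacobians. Section 5 gives an explicit $C^\infty$ family with exponent 4 when the memory is not too long.

## 2 Algorithm

Norms are Euclidean and arithmetic is exact.

### 2.1 Algorithm NCGL

The Lanczos recurrences of [8] generate the CG iterates for $\psi_k$. That is, $v_1=0$, and $v_{i+1}$ minimizes $\psi_k$ over $\operatorname{span}\{g_k,A_kg_k,\dots,A_k^{i-1}g_k\}$, where $A_k=F'(x_k)^{\mathrm T}F'(x_k)$.

**Initialization Step.** Fix $\beta\in(0,\frac12)$, $\xi,\omega\in(0,1)$, an integer $M\ge0$, a tolerance $\varepsilon\ge0$ and a point $x_0$.

**Main Step.** For $k=0,1,\dots$:

1. If $\|g_k\|\le\varepsilon$, stop. Otherwise set $i=1$.
2. If $\nabla\psi_k(v_i)=0$, go to step 4. Otherwise compute $v_{i+1}$.
3. Increase $i$ by one and return to step 2 if
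$$f(x_k)-f(x_k+v_{i+1})\ge\xi\,[f(x_k)-\psi_k(v_{i+1})].\tag{2.1}$$
4. Put $p_k=-g_k$ if $i=1$, and $p_k=v_i$ otherwise.
5. Put $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ is the first $\alpha\in\{1,\omega,\omega^2,\dots\}$ with
$$f(x_k+\alpha p_k)\le f_k^{\max}+\beta\alpha g_k^{\mathrm T}p_k,\qquad f_k^{\max}=\max_{0\le j\le\min\{k,M\}}f(x_{k-j}).\tag{2.2}$$

In the printed text of [8], the inner loop continues when (2.1) *fails*. We call that version NCGL′. The proof of superlinear convergence in [8, Theorem 4.2] requires the version above. Indeed, for $F(x)=x/2$, NCGL′ gives $x_{k+1}=3x_k/4$. We treat both versions, and from now on

$$r=\begin{cases}2&\text{for NCGL with }\xi\ge2\beta,\\ 4&\text{for NCGL with }\xi<2\beta,\text{ and for NCGL}'.\end{cases}\tag{2.3}$$

The *ratio* of a CG iterate $v$ is $[f(x_k)-f(x_k+v)]/[f(x_k)-\psi_k(v)]$.

### 2.2 Properties of the Algorithm

The first lemma locates the threshold.

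**Lemma 2.1** *Every CG iterate $v=v_i$ with $i\ge2$ satisfies*

$$f(x_k)-\psi_k(v)=-\tfrac12g_k^{\mathrm T}v\ge\frac{\|g_k\|^2}{2\|A_k\|}.$$

*Hence $v$ passes (2.1) if and only if $f(x_k+v)\le f(x_k)+\frac\xi2g_k^{\mathrm T}v$.*

*Proof* Since $v$ minimizes $\psi_k$ on a subspace, $g_k^{\mathrm T}v+v^{\mathrm T}A_kv=0$. This gives the equality. The subspace contains $-g_k/\|A_k\|$, which gives the inequality. □

The second lemma lets us prescribe the output of CG.

**Lemma 2.2** *Let $F=qE$ near $x$, where $q$ is scalar, $q(x)>0$, $\|E\|\equiv1$, and $q,E$ are continuously differentiable. Suppose that $H=E'(x)^{\mathrm T}E'(x)$ is positive definite with at most two distinct eigenvalues. Suppose also that, for some vector $p$ and some $d\in(0,1)$,*

$$p^{\mathrm T}Hp=d(1-d),\qquad G:=\nabla q(x)=-\frac{q(x)}{1-d}Hp.\tag{2.4}$$

*Then, at $x$, we have $f=q^2/2$, $g=qG$ and $g^{\mathrm T}p=-q^2d$. CG terminates at $p$, after one step if $p$ is an eigenvector of $H$ and after two steps otherwise. Its first step is*

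$$v_2=-\Big(\frac{\|G\|^2}{q^2}+\frac{G^{\mathrm T}HG}{\|G\|^2}\Big)^{-1}\frac Gq.\tag{2.5}$$

*Proof* We have $F'=EG^{\mathrm T}+qE'$ and $E^{\mathrm T}E'=0$. Hence $g=qG$ and $A:=F'^{\mathrm T}F'=GG^{\mathrm T}+q^2H$, which gives (2.5). By (2.4), $G^{\mathrm T}p=-qd$ and $Ap=-qdG-q(1-d)G=-g$.

Let $V$ be spanned by the projections of $p$ on the eigenspaces of $H$. Then $V=\operatorname{span}\{G,HG\}=\operatorname{span}\{g,Ag\}$, and $p\in V$. Since $A$ is positive definite, CG ends at $p$ after $\dim V$ steps. □

The lemma allows more equations than unknowns. Adding unknowns on which $F$ does not locally depend, or adding zero equations, does not affect the CG iterates.

## 3 Global Convergence Analysis

Let $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$. In Sects. 3 and 4 we run the algorithm with tolerance zero. If it stops, all later gradients are taken to be zero. We use the hypotheses of [8].

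**Assumption 3.1** $\mathcal L(x_0)$ is compact.

**Assumption 3.2** $\nabla f$ is Lipschitz on $\mathcal L(x_0)$, with constant $L\ge1$.

**Assumption 3.3** (for NCGL′ only) The sequence $\{p_k\}$ is bounded.

All directions are descent directions. So (2.2) shows that $f_k^{\max}$ is nonincreasing and that $x_k\in\mathcal L(x_0)$.

For NCGL the directions are automatically bounded. Either $p_k=-g_k$, or $p_k$ has passed (2.1), in which case $x_k+p_k\in\mathcal L(x_0)$. Choose $\chi,P\ge1$ such that $\|F'\|^2\le\chi$ and $\|\nabla f\|\le P$ on $\mathcal L(x_0)$, and $\|p_k\|\le P$ for all $k$.

**Lemma 3.4** *Under Assumptions 3.1–3.3, $-\alpha_kg_k^{\mathrm T}p_k\ge c_0\|g_k\|^r$, where $c_0=\omega/(L\chi^2P^2)$.*

*Proof* Put $D=-g_k^{\mathrm T}p_k$. By Lemma 2.1, $D\ge\|g_k\|^2/\chi$. Since $f\ge0$, there is a least $\bar\alpha>0$ with $f(x_k+\bar\alpha p_k)=f(x_k)-\beta\bar\alpha D$. Every $\alpha\in(0,\bar\alpha]$ satisfies (2.2), and the corresponding segment lies in $\mathcal L(x_0)$. Assumption 3.2 gives $-\beta\bar\alpha D\le-\bar\alpha D+\frac L2\bar\alpha^2\|p_k\|^2$. As $\beta<\frac12$, it follows that

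$$\alpha_k\ge\min\Big\{1,\frac{\omega D}{L\|p_k\|^2}\Big\}.\tag{3.1}$$

Thus $\alpha_kD\ge\min\{D,\omega D^2/(LP^2)\}\ge c_0\|g_k\|^4$.

Now let $r=2$. If $p_k=-g_k$, then (3.1) gives $\alpha_kD\ge\omega\|g_k\|^2/L$. Otherwise $p_k$ has passed (2.1). Lemma 2.1 and $\xi\ge2\beta$ then give $\alpha_k=1$, so $\alpha_kD\ge\|g_k\|^2/\chi$. □

**Theorem 3.5** *Under Assumptions 3.1–3.3,*

$$\sum_{k\ge M}\ \min_{j\le k}\|g_j\|^r\le\frac{(M+1)f(x_0)}{\beta c_0}.\tag{3.2}$$

*Proof* Suppose that $x_{k+M+1}$ is generated. Then $f^{\max}_{k+M+1}=f(x_{m+1})$ for some $m\in[k,k+M]$. By (2.2) and Lemma 3.4,

$$f^{\max}_{k+M+1}\le f_m^{\max}-\beta c_0\|g_m\|^r\le f_k^{\max}-\beta c_0\min_{j\le k+M}\|g_j\|^r.$$

Summing over $k$ gives (3.2). □

## 4 Sharpness of the Rates

Call a problem *normalized* if

- $\|F\|\le1$, $\|F'\|\le1$, and $F'$ is 1-Lipschitz on $\mathbb R^n$;
- $\mathcal L(x_0)$ has diameter at most 1;
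- $\|p_k\|\le1$ for all $k$ (for NCGL this follows from the other conditions).

A normalized problem satisfies Assumptions 3.1–3.3 with $L=2$ and $\chi=P=1$.

### 4.1 Auxiliary Results

We use the following form of Whitney's extension theorem.

**Lemma 4.1** (see [5] and [12, Chap. VI]) *Let $S\subset\mathbb R^m$ be compact. Let $q:S\to\mathbb R$ and $G:S\to\mathbb R^m$ satisfy, for all $x,x'\in S$,*

$$|q(x')-q(x)-G(x)^{\mathrm T}(x'-x)|\le\Lambda\|x'-x\|^2,\qquad\|G(x')-G(x)\|\le\Lambda\|x'-x\|.$$

*Then $q$ has a $C^1$ extension to $\mathbb R^m$ whose gradient equals $G$ on $S$ and is $C_m\Lambda$-Lipschitz, where $C_m$ depends only on $m$.*

The next lemma is a special case of Assouad's embedding theorem [1]. We include a proof to fix the dimension.

**Lemma 4.2** *There is a map $\Gamma:[0,1]\to\mathbb R^6$ with $\|\Gamma\|\le2$ and*

$$\tfrac14|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le8|t-t'|^{1/2}.$$

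*Proof* Identify $\mathbb R^6$ with $\mathbb C^3$. For $m=0,1,2$ put $\Gamma_m(t)=\sum2^{-l}\exp(\mathrm i4^lt)$, summed over $l\ge0$ with $l\equiv m\pmod 3$.

For $t\ne t'$ choose $j\ge0$ with $\tau=4^j|t-t'|\in[1,4)$. Then $\frac12|t-t'|^{1/2}<2^{-j}\le|t-t'|^{1/2}$. The increment of the $l$th term is at most $\min\{2^l|t-t'|,2^{1-l}\}$. These bounds sum to at most $2^{-j}(\tau+4)$, which gives the upper estimate.

The component containing the $j$th term changes by at least $2^{-j}[2\sin(\tau/2)-(\tau+2)/7]$. The bracket is concave on $[1,4]$ and exceeds $\frac12$ at both ends. This gives the lower estimate. □

Fix a nonincreasing sequence $a_k\ge0$ with $\sum_{k\ge0}a_k^r\le1$. Let $\delta\in(0,\frac18)$ be a small number, to be chosen in terms of $\beta,\xi,\omega$.

Below, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\delta$ and the parameters of the algorithm. The symbol $o(1)$ refers to $j\to\infty$ and is uniform in $\{a_k\}$. The letter $\eta$ stands for any quantity with $|\eta|\le C_0\delta^2+o(1)$, where $C_0$ is an *absolute* constant.

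The next lemma chooses the residual norms.

**Lemma 4.3** *There is a strictly decreasing sequence $q_j\in(0,\delta]$, $j\ge1$, tending to zero, with the following properties. Put*

$$\sigma_j=(q_j-q_{j+1})^{1/2},\qquad\gamma_j=(\sigma_j/q_j)^{1/2}.$$

*For each of $q_j,\sigma_j,\gamma_j$, the quotient of consecutive terms is $1+O(1/j)$. Moreover,*

$$q_j\ge cj^{-1/140},\qquad j\sigma_j^2\ge cj^{-1/20},\qquad\gamma_j\le Cj^{-1/5},\tag{4.1}$$

$$q_{j+k}^6\,\sigma_{j+k}^2\ge c\,a_k^r/j^2\qquad(j\ge1,\ k\ge0).\tag{4.2}$$

*Proof* Define

$$b_j=\frac1{25}\Big[\Big(\frac1j\sum_{m<j}a_m^{r/2}\Big)^2+j^{-21/20}\Big],\qquad T_j=\sum_{m\ge j}b_m,\qquad q_j=\delta T_j^{1/7}.$$

By Hardy's inequality [7], the squared averages sum to at most $4\sum a_m^r$. Hence $T_1\le1$.

The sequence $b_j$ is nonincreasing and $j^2b_j$ is nondecreasing. Therefore $b_{j+1}/b_j=1+O(1/j)$ and $T_j\ge jb_j\ge j^{-1/20}/25$. It follows that

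$$\sigma_j^2=q_j\big[1-(1-b_j/T_j)^{1/7}\big]=\frac{q_jb_j}{7T_j}\,(1+O(1/j)),$$

where the last factor is at least 1. This proves the statement on quotients and the first two bounds in (4.1). The third follows from $\gamma_j^4=\sigma_j^2/q_j^2\le C/(jq_j)$.

Finally, $q_j^6\sigma_j^2\ge\delta^7b_j/7$ and $b_{j+k}\ge b_{k+1}/j^2\ge a_k^r/(25j^2)$. This gives (4.2). □

We will use the following consequences:

$$\sigma_j=q_j\gamma_j^2\le\gamma_j^2,\qquad\gamma_j^4=o(\sigma_j),\qquad 1/j=o(\sigma_j),\qquad\gamma_j\le Cj\sigma_j^2.\tag{4.3}$$

### 4.2 The Prescribed Iterates

In this subsection $r=4$. Write $x=(y,u)\in\mathbb R^{10}$, where $y\in\mathbb R^2=\mathbb C$ and $u=(z,w,s)\in\mathbb R^6\times\mathbb R\times\mathbb R$. Superscripts denote the corresponding components.

The gradient will lie almost entirely in $y$, and the direction mostly in $w$. The variable $z$ separates the iterates, and $s$ records the residual norm.

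The inverse stereographic projection

$$\Pi(v)=\frac{(1-\|v\|^2/4,\ v)}{1+\|v\|^2/4}$$

satisfies $\|\Pi\|=1$ and $\Pi'^{\mathrm T}\Pi'=(1+\|v\|^2/4)^{-2}I$ in every dimension. Define

$$E(y,u)=\Pi\big(y^1\Pi(u),\,y^2\Pi(u)\big)\in\mathbb R^{19},$$

where $y^1,y^2$ are the two coordinates of $y$. Then $\|E\|=1$. Since $\Pi^{\mathrm T}\Pi'=0$,

$$H=E'^{\mathrm T}E'=\frac1{(1+|y|^2/4)^2}\operatorname{diag}\Big(I_2,\ \frac{|y|^2}{(1+\|u\|^2/4)^2}I_8\Big).\tag{4.4}$$

For large $j$, let $\alpha_j<1$ be the power of $\omega$ for which

$$\rho_j:=2\sigma_j/\alpha_j\in(\omega/2,\,1/2].$$

Choose angles with $\vartheta_{j+1}=\vartheta_j+\delta\alpha_j$, and define $x_j=(y_j,z_j,w_j,s_j)$ by

$$y_j=\gamma_j\exp(\mathrm i\vartheta_j),\qquad z_j=\delta\Gamma(q_j),\qquad w_j=(-1)^j\sigma_j,\qquad s_j=q_j.$$

These points converge to $x_*=(0,\delta\Gamma(0),0,0)$.

Put $p_j=(x_{j+1}-x_j)/\alpha_j$. We have $y_{j+1}/y_j=1+\mathrm i\delta\alpha_j+O(\alpha_j^2+1/j)$. Hence (4.3) and Lemma 4.2 give

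$$p_j^y=\mathrm i\delta y_j+O(\sigma_j),\quad\|p_j^z\|\le2\delta,\quad p_j^w=(-1)^{j+1}\rho_j(1+o(1)),\quad p_j^s=-\tfrac12\sigma_j\rho_j.\tag{4.5}$$

With $H_j=H(x_j)$, it follows that $p_j^{\mathrm T}H_jp_j=\gamma_j^2(\rho_j^2+\eta)$. Let $d_j$ be the smaller root of $d(1-d)=p_j^{\mathrm T}H_jp_j$. Put $G_j=-q_jH_jp_j/(1-d_j)$, as (2.4) requires. Then

$$q_jd_j=\sigma_j(\rho_j^2+\eta),\qquad G_j=(-\mathrm i\delta q_jy_j,\,0)+O(\sigma_j),\qquad\|G_j\|=(\delta+o(1))q_j\gamma_j.\tag{4.6}$$

We also need the points $x_j'=((1+\mathrm i\delta)y_j,u_j)$, near which the first CG step will land.

**Lemma 4.4** *Let $\nu\in\{0,1\}$. There is a function $\tilde q:\mathbb R^{10}\to\mathbb R$ with $C$-Lipschitz gradient such that, for all $j\ge C$,*

$$\tilde q(x_j)=q_j,\quad\nabla\tilde q(x_j)=G_j,\qquad\tilde q(x_j')=q_j-\nu\delta^2\sigma_j,\quad\nabla\tilde q(x_j')=0.$$

*Proof* For large indices $k,l$ put $R=|q_k-q_l|^{1/2}\le1$. Lemma 4.2 gives

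$$\|z_k-z_l\|\ge\delta R/4.\tag{4.7}$$

Suppose that $k<l$. Then $\sigma_k\le R$ and $\sigma_l\le C\sigma_{l-1}\le CR$. Hence

$$\|u_k-u_l\|+\|G_k^u\|+\|G_l^u\|\le CR.\tag{4.8}$$

We claim that

$$\sqrt{q_k}\,|y_k-y_l|\le CR,\qquad(q_k\gamma_k+q_l\gamma_l)|y_k-y_l|\le CR^2,\qquad|\sigma_k-\sigma_l|\le CR^2.\tag{4.9}$$

If $l>2k$, then $R^2\ge q_k-q_{2k}\ge ck^{-1/20}$. By (4.1), each of $\gamma_k,\gamma_l,\sigma_k,\sigma_l$ is then at most $CR^2$, and (4.9) follows.

If $l\le2k$, each of $q_j,\sigma_j,\gamma_j$ varies by a bounded factor on $[k,l]$. Thus $R^2\ge c(l-k)\sigma_k^2$. Since $|y_{j+1}-y_j|\le C\sigma_j\gamma_j$, we obtain

$$|y_k-y_l|\le C\gamma_k\min\{1,R^2/\sigma_k\}.$$

Together with $q_k\gamma_k^2=\sigma_k$, this gives the first two inequalities. Also $|\sigma_k-\sigma_l|\le C(l-k)\sigma_k/k\le CR^2$ by (4.3). This proves (4.9).

We now check the conditions of Lemma 4.1 for each kind of pair.

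*The pair $x_k,x_l$.* By (4.6), (4.8) and (4.9), we have $\|G_k-G_l\|\le CR$, and both $G_k^{\mathrm T}(x_l-x_k)$ and $G_l^{\mathrm T}(x_l-x_k)$ are $O(R^2)$. The values differ by $R^2$. Now apply (4.7).

*The pair $x_k',x_l'$.* The gradients vanish and the values differ by $O(R^2)$. Again apply (4.7).

*The pair $x_k,x_l'$, with $k,l$ in either order or equal.* Let $\ell=\|x_k-x_l'\|$, so that $R\le C\ell$. By (4.9),

$$\delta\sqrt{\sigma_l}=\sqrt{q_l}\,|(1+\mathrm i\delta)y_l-y_l|\le\ell+\sqrt{q_l}\,|y_k-y_l|\le C\ell.$$

So the values differ by at most $R^2+\sigma_l\le C\ell^2$. Moreover $\|G_k\|\le\|G_l\|+CR\le C\sqrt{\sigma_l}+CR\le C\ell$.

Finally, assign value 0 and gradient 0 to $x_*$. The conditions involving $x_*$ follow by passing to the limit, and Lemma 4.1 applies. □

### 4.3 The Lower Bound

We can now prove the main result.

**Theorem 4.5** *Fix $\beta,\xi,\omega,M$ and either version of the algorithm, and let $r$ be given by (2.3). There is $c>0$, depending only on these parameters, with the following property. For every nonincreasing sequence $a_k\ge0$ with $\sum a_k^r\le1$, and every $n\ge19$, there is a normalized problem in $\mathbb R^n$ on which the iterates converge to a zero of $F$ and*

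$$\|g_k\|\ge c\,a_k\qquad\text{for all }k\ge0.$$

*Proof* We treat $r=4$ in Steps 1–5 and $r=2$ in Step 6.

*Step 1: the system.* Put $(\nu,\lambda)=(1,(\xi+2\beta)/4)$ for NCGL, and $(\nu,\lambda)=(0,0)$ for NCGL′. In both cases $\lambda<\beta$. We have $2\lambda>\xi$ in the first case and $2\lambda<\xi$ in the second.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta(w)=1$ for $|w|\le\omega/8$ and $\zeta(w)=0$ for $|w|\ge\omega/4$. Write $t_+=\max\{t,0\}$ and define

$$\begin{aligned}
Q_1&=\tilde q+K\big[(w-s|y|^2)_+^2+(-w-s|y|^2)_+^2\big],\\
Q_2&=s+s|y|^2\big(\tfrac12|w|-\lambda w^2\big),\\
q&=\zeta(w)Q_1+(1-\zeta(w))Q_2 .
\end{aligned}$$

We choose first $\delta$ small, then $K$ large, and last a starting index $j_0$ large. None of these choices depends on $\{a_k\}$.

The gradient of $q$ is Lipschitz on bounded sets, because $1-\zeta$ vanishes near $w=0$. Since $|w_j|=\sigma_j=s_j|y_j|^2$, we have $q(x_j)=q_j$ and $\nabla q(x_j)=G_j$ for $j\ge j_0$.

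We show by induction that the algorithm for $qE$, started at $x_{j_0}$, generates $x_{j_0},x_{j_0+1},\dots$. Suppose that it has reached $x_j$. By (4.4), (4.5) and Lemma 2.2, CG takes two steps and ends at $v_3=p_j$.

*Step 2: the values along the ray.* Let $\alpha=t\alpha_j\le1$ with $t\ge1/\omega$. By (4.5), the point $x_j+\alpha p_j$ satisfies, uniformly in $t$,

$$|w|=\sigma_j\big((2+o(1))t-1\big)=\alpha\rho_j+o(1),\qquad s=q_j-\tfrac12\alpha\sigma_j\rho_j,\qquad s|y|^2=\sigma_j(1+\eta).$$

Substitution gives

$$Q_2(x_j+\alpha p_j)=q_j-\sigma_j(\lambda\alpha^2\rho_j^2+\eta).\tag{4.10}$$

Since $2t-2\ge2(1-\omega)t$, we also have $|w|-s|y|^2\ge(1-\omega)t\sigma_j$ for small $\delta$ and large $j$. Lemma 4.4, (4.6) and $G_j^{\mathrm T}p_j=-q_jd_j$ give $\tilde q(x_j+\alpha p_j)\ge q_j-Ct^2\sigma_j^2$, where $C$ does not depend on $K$. We can therefore fix $K$ so that

$$Q_1(x_j+\alpha p_j)\ge q_j+(2M+1)\sigma_j^2.\tag{4.11}$$

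*Step 3: the inner loop returns $p_j$.* By (4.4) and (4.6), the expression in parentheses in (2.5) is $1+O(\gamma_j^2)$. Hence $x_j+v_2=x_j'+O(\gamma_j^2)$. By Lemma 2.1, the predicted reduction at $v_2$ is $\frac12(\delta^2+o(1))q_j\sigma_j$.

At $x_j+v_2$ we have $\zeta=1$, and the term containing $K$ is $O(\gamma_j^4)$. Lemma 4.4 and (4.3) give

$$q(x_j+v_2)=q_j-\nu\delta^2\sigma_j+O(\gamma_j^4)=q_j-(\nu\delta^2+o(1))\sigma_j.$$

So the ratio of $v_2$ is $2\nu+o(1)$.

At $x_j+p_j$ we have $|w|=\rho_j+o(1)>\omega/4$, so $q=Q_2$. By (4.6) and (4.10), the ratio of $v_3=p_j$ is

$$\frac{2(\lambda\rho_j^2+\eta)}{\rho_j^2+\eta}.$$

As $\rho_j>\omega/2$, this is as close to $2\lambda$ as we wish for small $\delta$ and large $j$.

Thus both CG iterates pass (2.1) in the case of NCGL, and both fail it in the case of NCGL′. In each case the inner loop runs to the end and returns $p_j$.

*Step 4: the line search returns $\alpha_j$.* Write the reference value in (2.2) as $\bar q^2/2$. For large $j_0$ we have $q_j\le\bar q\le q_j+2M\sigma_j^2$. Condition (2.2) reads

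$$q(x_j+\alpha p_j)^2\le\bar q^2-2\beta\alpha q_j^2d_j.\tag{4.12}$$

It implies

$$q(x_j+\alpha p_j)\le B:=\bar q-\beta\alpha q_j^2d_j/\bar q=q_j-\sigma_j(\beta\alpha\rho_j^2+\eta).$$

Let $\alpha_j/\omega\le\alpha\le1$. By (4.11), $Q_1>\bar q\ge B$ at the trial point. If $\zeta<1$ there, then $\alpha\rho_j\ge\omega/9$, and (4.10) gives

$$Q_2-B\ge\sigma_j\big((\beta-\lambda)\omega^2/81+\eta\big)>0$$

for small $\delta$ and large $j$. Hence the convex combination $q$ exceeds $B$, and $\alpha$ is rejected.

For $\alpha=\alpha_j$ the trial point is $x_{j+1}$. We have

$$q_j^2-q_{j+1}^2=(2+o(1))q_j\sigma_j^2,\qquad2\beta\alpha_jq_j^2d_j=4\beta(\rho_j+\eta/\rho_j)\,q_j\sigma_j^2.$$

Since $4\beta\rho_j<1$, inequality (4.12) holds. This completes the induction.

By (4.6), $\|\nabla f(x_j)\|^4\ge cq_j^8\gamma_j^4=cq_j^6\sigma_j^2$. The $k$th iterate of the run is $x_{j_0+k}$, so (4.2) gives $\|g_k\|\ge ca_k$. The iterates converge to $x_*$, and $q(x_*)=0$.

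*Step 5: normalization.* Regard $qE$ as a map $\mathbb R^n\to\mathbb R^n$ by adding unused unknowns and zero equations. For small $\delta$ and large $j_0$, we have $\|p_j\|\le1$, and all points examined lie in the open ball of radius 2.

Take a fixed smooth radial cutoff $\zeta_0$, equal to 1 on that ball and to 0 outside the ball of radius 3. With a unit vector $e$, put

$$\widehat F=\zeta_0\,qE+(1-\zeta_0)e.$$

The run is unchanged. The initial residual is less than 1, so the level set lies in the ball of radius 3. Since $\tilde q$ and $\nabla\tilde q$ vanish at $x_*$, the quantities $\|\widehat F\|$, $\|\widehat F'\|$ and the Lipschitz constant of $\widehat F'$ are at most $C$.

Finally put $F(x)=\widehat F(6x)/C'$ with $C'$ large. CG and the tests (2.1), (2.2) are invariant under this scaling, and the direction $-g_k$ is never used. So the iterates are divided by 6 and the gradients are multiplied by a constant. The resulting problem is normalized.

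*Step 6: the case $r=2$.* Use only the variable $z\in\mathbb R^6$, with $E=\Pi(z)$, $x_j=\delta\Gamma(q_j)$ and $p_j=x_{j+1}-x_j$. Now $H_j$ is a multiple of the identity, between $\frac14I$ and $I$. Define $d_j$ and $G_j$ by (2.4), taking the smaller root. For large $j$, Lemma 4.2 gives

$$d_j\le128\delta^2\sigma_j^2,\qquad cq_j\sigma_j\le\|G_j\|\le C\sigma_j.$$

As in (4.7) and (4.8), the data $(q_j,G_j)$ at $x_j$, together with zero data at the limit point, satisfy Lemma 4.1. Let $q$ be the extension.

For the system $qE$, CG ends at $p_j$ after one step. Since $q_j\le\delta<\frac18$,

$$f(x_j)-f(x_{j+1})\ge\tfrac12q_j\sigma_j^2\ge q_j^2d_j=-\nabla f(x_j)^{\mathrm T}p_j.$$

So (2.1) holds and the unit step is accepted. Moreover $\|\nabla f(x_j)\|^2\ge cq_j^4\sigma_j^2\ge cq_j^6\sigma_j^2$. We conclude by (4.2) and Step 5. □

**Corollary 4.6** *Fix $\beta,\xi,\omega,M$, either version of the algorithm, and $n\ge19$.*

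1. *Let $a_k\ge0$ be nonincreasing. There are a problem satisfying Assumptions 3.1–3.3 and a constant $c>0$ with $\|g_k\|\ge ca_k$ for all $k$ if and only if $\sum a_k^r<\infty$.*
2. *Over normalized problems, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $\Theta(\varepsilon^{-r})$ as $\varepsilon\to0$.*
3. *There is a single normalized problem that needs at least $c\,\varepsilon^{-r}/\log^2(1/\varepsilon)$ iterations for every small $\varepsilon$.*

*Proof* (1) If $\|g_k\|\ge ca_k$ for all $k$, monotonicity gives $\min_{j\le k}\|g_j\|\ge ca_k$, and Theorem 3.5 applies. The converse is Theorem 4.5, after scaling $\{a_k\}$.

(2) Theorem 3.5 gives at most $M+(M+1)/(\beta\omega\varepsilon^r)$ iterations. For the lower bound, apply Theorem 4.5 with $a_k=N^{-1/r}$ for $k<N$ and $a_k=0$ afterwards, where $N$ is the largest integer below $(c/\varepsilon)^r$.

(3) Take $a_k^r$ proportional to $1/((k+2)\log^2(k+2))$. □

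The Jacobian in these examples vanishes at the limit point. They therefore do not conflict with the superlinear convergence of NCGL at nonsingular zeros [8, Theorem 4.2].

## 5 A Smooth Example

The construction in Sect. 4 guarantees only a Lipschitz Jacobian. We now show that, for moderate memory, the exponent 4 persists when derivatives of all orders are uniformly bounded. The directions remain bounded, so the upper bound of Theorem 3.5 holds uniformly up to termination. The diameter of the level set, however, is of order $1/\varepsilon$.

**Theorem 5.1** *Suppose that $\xi<2\beta$ and $M\beta\omega^2<(1-\beta)(1-\omega)$. For every small $\varepsilon>0$ there are a $C^\infty$ map $F:\mathbb R^4\to\mathbb R^4$ and a starting point with the following properties. The level set is compact, and $F$ and its derivatives of each order are bounded independently of $\varepsilon$. NCGL with tolerance $\varepsilon$ takes $\Theta(\varepsilon^{-4})$ iterations, all with $\|p_k\|\le2$.*

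*Proof* By hypothesis we can choose $\theta\in(\beta,1)$ so close to $\beta$ that

$$\Phi(t)=t\big[(1-\theta)(t-1)+\beta-\theta\big]-M\theta$$

is positive at $t=1/\omega$. Then $\Phi$ is increasing for $t\ge1/\omega$. Put

$$\lambda=\frac{\xi+2\beta}4,\qquad\gamma=2\varepsilon,\qquad D=\frac{\gamma^2}\theta,\qquad d=\frac D{1+D}.$$

For $h>0$ let $\Delta=h\sqrt{(1-\theta)D}$, $\alpha_*=2h^2(1+D)$ and $\rho=2\Delta/\alpha_*$. Since $\rho$ is proportional to $\alpha_*^{-1/2}$, we can choose $h$ so that $\alpha_*$ is a power of $\omega$ and $\rho\in(\sqrt\omega,1]$. Then $h=\Theta(\varepsilon)$, $\Delta=\Theta(\varepsilon^2)$ and $\mu:=\alpha_*d=\Theta(\varepsilon^4)$.

Let $\zeta$ be a smooth cutoff with $\zeta(t)=1$ for $|t|\le\omega$ and $\zeta(t)=0$ for $|t|\ge(1+\omega)/2$. For $(y,w)\in\mathbb R^2$ define $F=\exp(\varphi)E$, where

$$\begin{aligned}
\varphi&=-\gamma y+\tfrac12\zeta(w/\rho)\,w^2+(1-\zeta(w/\rho))(\theta-\lambda)d,\\
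E&=2^{-1/2}\big(\cos(\sqrt2\,y),\ \sin(\sqrt2\,y),\ \cos(\sqrt2\,hw),\ \sin(\sqrt2\,hw)\big).
\end{aligned}$$

Here $H=\operatorname{diag}(1,h^2)$. We show by induction that the iterates are $x_k=(2kh^2\gamma,(-1)^k\Delta)$. In this proof $o(1)$ refers to $\varepsilon\to0$.

At $x_k$, Lemma 2.2 applies with $p_k=(\gamma/(1+D),(-1)^{k+1}\rho)$. It gives $g_k^{\mathrm T}p_k=-2d\,f(x_k)$. Also $x_k+\alpha_*p_k=x_{k+1}$, and this step lowers $\varphi$ by $\theta\mu$.

By (2.5), $v_2=-(1+o(1))\nabla\varphi(x_k)$. This step lowers $\varphi$ by $(1+o(1))\gamma^2$, so its ratio is $2+o(1)$. The full step $p_k$ lowers $\varphi$ by $\lambda d+\Delta^2/2$, so its ratio is $2\lambda+o(1)>\xi$. Hence the inner loop returns $p_k$.

We have $f_k^{\max}\le\exp(2M\theta\mu)f(x_k)$, $\mu=o(d)$ and $\lambda<\beta$. So $\alpha=1$ is rejected.

Now let $\alpha=t\alpha_*\le\omega$ with $t\ge1/\omega$. The trial point lies where $\zeta=1$, and $\varphi$ changes by $\mu t[(1-\theta)(t-1)-\theta]$. Using $\exp(\tau)\ge1+\tau$, we obtain

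$$\frac{f(x_k+\alpha p_k)-f_k^{\max}-\beta\alpha g_k^{\mathrm T}p_k}{f(x_k)}\ge2\mu\Phi(t)-O(\mu^2)>0.$$

These steps are rejected too. The step $\alpha_*$ is accepted because $\exp(-2\theta\mu)\le1-2\beta\mu$. This completes the induction.

It follows that $\|g_k\|=(2+o(1))\,\varepsilon\exp(-2k\theta\mu)$. The run stops when $k\theta\mu=\frac12\log2+o(1)$, that is, after $\Theta(\varepsilon^{-4})$ iterations. Until then $0\le y_k\le1/\gamma$.

Finally, add two unused unknowns. As in Step 5 of Theorem 4.5, keep $F$ on $[-1,1/\gamma+1]\times[-2,2]^3$, and blend it smoothly into a constant vector of norm 2 outside $[-2,1/\gamma+2]\times[-3,3]^3$. This leaves the run unchanged, makes the level set compact and gives the uniform derivative bounds. □

For the values $\xi=0.02$, $\beta=0.4$, $\omega=0.5$ used in [8], Theorem 5.1 covers $M\le2$, while Theorem 4.5 covers every $M$. Choosing $\beta\le\xi/2$ instead restores the bound $O(\varepsilon^{-2})$ for NCGL, with no other change to the algorithm.
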